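# Probabilistic Analyses on the Maximum Number of Frequent Patterns and Good Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a data set of true and false examples in $\{0,1\}^n$. A pattern is a good rule if its frequency is at least $a_1$ among the true examples and at most $a_0$ among the false ones. Haraguchi and Yagiura studied domains where each vector has probability at most $p$ as a true example and at least $q$ as a false example. They excluded long and short rules, and bounded the intermediate sizes by counting all patterns. We determine how far this bound can be improved.

Fix $0<a_0<a_1<1$, and let $n$ and the number of true examples be sufficiently large. If some size $k$ satisfies $p2^{n-k}\ge a_1$ and $q2^{n-k}\le a_0$, the largest possible expected number of good rules is
$$\Theta\bigl(\min\{2^n,\ p2^n n^{\lfloor\log_2(1/a_1)\rfloor}\}\bigr).$$
If $\Delta=\log_2(p2^n)$ is a fixed proper fraction of $n$, and $k$ is a fixed proper fraction $\kappa$ of $\Delta$, the maximum for size $k$ alone is $\Theta(\binom{\Delta}{k}n^g)$. Here $g$ is the largest nonnegative integer combination of $1$ and $\log_2\frac1{1-\kappa}$ below $\log_2(1/a_1)$, provided that no such combination equals $\log_2(1/a_1)$. The upper bounds follow from an inequality for disjoint pairs of sets, which also sharpens a theorem of Hunter, Milojević, Sudakov and Tomon.

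**Keywords:** frequent item sets, good rules, probabilistic analysis, disjoint pairs, entropy.

## 1 Introduction

Let $\mathbf B=\{0,1\}$ and $[n]=\{1,\dots,n\}$. A data set consists of $m_1$ true examples and $m_0$ false examples, each a vector of $\mathbf B^n$. A *pattern* is a pair $r=(J,b)$ with $\emptyset\ne J\subseteq[n]$ and $b\in\mathbf B^J$. Its *size* is $|J|$, and it *appears* in $x$ if $x|_J=b$. It is *$a_1$-frequent* if it appears in at least $a_1m_1$ true examples. It is an *$(a_1,a_0)$-good rule* if, in addition, it appears in at most $a_0m_0$ false examples. We write $\log$ for $\log_2$.

Haraguchi and Yagiura [5] bounded the expected number $E^*$ of good rules when the distributions of true and false examples satisfy $P_1\le p$ and $P_0\ge q$. For margins $s,t>0$, put
$$k_0(s)=n-\log\frac{a_0+s}{q},\qquad k_1(t)=n-\log\frac{a_1-t}{p}.$$
With enough examples, the sizes $k\le k_0(s)$ and $k\ge k_1(t)$ contribute almost nothing to $E^*$. For each size in between, their final bound [5, Theorem 6] contains the term $2^k\binom nk$, the number of all patterns of that size. More data do not reduce this term.

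In this paper, we find what should replace it. For fixed $0<a_0<a_1<1$, put
$$d=\lfloor\log(1/a_1)\rfloor .$$
For large $n$ and growing data size, the worst case of $E^*$ either tends to $0$ or has order $\min\{2^n,p2^nn^d\}$ (Theorem 7). For example, let $(a_1,a_0)=(0.10,0.01)$ and $q=2^{-n}$, with small margins.

- If $p=2^{10-n}$, the bound of [5] has order $n^{13}$, while the correct order is $n^3$.
- If $p=2^{-n/2}$, the bound of [5] is $2^{3n/2-o(n)}$, while the correct order is $2^{n/2}n^3$.

We also treat each size $k$ separately, when $p$ is at most a suitable negative power of $n$ and $k/\log(p2^n)$ is bounded away from $0$ and $1$. For large $k$, the upper and lower bounds match up to a constant factor and an arbitrarily small change of $a_1$ (Theorems 3 and 5). The resulting exponents of $n$ can be irrational, and can exceed $d$.

Our problem is closely related to the Daykin–Erdős problem on disjoint pairs in set families. Alon and Frankl [2] constructed families $\mathcal A,\mathcal B\subseteq2^{[n]}$ with a positive density of disjoint pairs for which $|\mathcal A||\mathcal B|/2^n$ grows polynomially. Our examples adapt their construction. For $|\mathcal A||\mathcal B|=2^nn^s$, Alon, Das, Glebov and Sudakov [1] bounded the density by $2^{-s/300}$. Hunter, Milojević, Sudakov and Tomon [8, Theorem 1.3] improved this to $2^{-s}+o(1)$ for fixed $s>0$, which is sharp at integers.

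When $P_1$ is uniform on its support, the result of [8] and Lemma 4 below give the bound $p2^nn^{\log(1/a_1)+o(1)}$ on the number of patterns of probability at least $a_1$. For $a_1>1/2$, their Theorem 1.6 gives $O(p2^n)$. These are the best earlier bounds that we know. We show that the density is in fact at most $2^{-\lceil s\rceil}+o(1)$, which is sharp for every fixed $s>0$. Our proof combines minimum degrees with entropy, as does [1, Lemma 2.1] for densities close to $1$. The new ingredient is an iteration in which each loss of a factor $n$ in size almost doubles the density. A biased version of this iteration handles individual pattern sizes.

In data mining, Haraguchi, Yagiura, Boros and Ibaraki [6] continued the study of the data size needed to remove deceptive patterns. Geerts, Goethals and Van den Bussche [4] bounded the number of candidate patterns from the frequent patterns already found. Our question differs from both: we count the rules that no amount of data removes, knowing only $p$ and $q$.

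## 2 Probabilistic Analyses

### 2.1 Preliminaries

We use the model of [5], conditioned on the numbers $m_1,m_0\ge1$.

**Assumption 1** *The examples are independent. True examples have distribution $P_1$ and false examples have distribution $P_0$.*

**Assumption 2** *Every $x\in\mathbf B^n$ satisfies $P_1(x)\le p$ and $P_0(x)\ge q$, where $0\le q\le2^{-n}\le p\le1$.*

We call such a pair $(P_1,P_0)$ a *domain*. Throughout, $n\ge2$ and $0<a_0<a_1<1$. The thresholds $a_0,a_1$ are fixed, whereas $p$ and $q$ may depend on $n$. Put $\Delta=\log(p2^n)$.

Let $c_1(r)$ and $c_0(r)$ be the probabilities that $r$ appears in a true and in a false example, respectively. Among the patterns of size $k$, let

- $N_k(a)$ be the number with $c_1(r)\ge a$;
- $E_k$ be the expected number that are $a_1$-frequent;
- $E_k^*$ be the expected number that are good rules.

Their sums over $k$ are denoted by $N(a)$, $E$ and $E^*$. For $\varepsilon\in(0,1]$ and $t\in(0,a_1)$, we use the data size from [5],
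$$M_1(t)=\frac{n\ln(2n)-\ln\varepsilon}{2t^2}.$$

**Theorem 1 (Hoeffding [7])** *If $Y$ is binomial with parameters $m$ and $c$, and $t>0$, then each of $\Pr(Y\ge(c+t)m)$ and $\Pr(Y\le(c-t)m)$ is at most $\exp(-2mt^2)$.*

**Lemma 1**

(i) *If $m_1\ge M_1(t)$, then $E_k^*\le E_k\le N_k(a_1-t)+\varepsilon$ and $E^*\le E\le N(a_1-t)+\varepsilon$.*

(ii) *A pattern with $c_1(r)\ge a_1$ and $c_0(r)\le a_0$ is a good rule with probability at least a positive constant depending only on $a_1,a_0$.*

**Proof.** There are fewer than $3^n\le(2n)^n$ patterns. By Theorem 1, those with $c_1(r)<a_1-t$ contribute at most $(2n)^n\exp(-2m_1t^2)\le\varepsilon$. This proves (i).

For (ii), monotonicity lets us assume $c_1(r)=a_1$ and $c_0(r)=a_0$. The probability is then a product of two binomial tails. Each is positive for every sample size and tends to $1/2$, so each has a positive infimum. ∎

We next prepare notation for set families. For $\kappa\in(0,1)$, put
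$$\lambda=\log\frac1{1-\kappa},\qquad \mu(J)=\kappa^{|J|}(1-\kappa)^{n-|J|}.$$
Let $\nu:2^{[n]}\to[0,1]$ be any weight function. We extend $\mu$ and $\nu$ to families by summation.

A *pair* $(\mathcal A,\mathcal B)$ consists of two nonempty families, with $\nu$ positive on every member of $\mathcal B$. Draw $J\in\mathcal A$ and $Z\in\mathcal B$ independently, with probabilities proportional to $\mu$ and $\nu$. The *density* of the pair is $\rho=\Pr(J\cap Z=\emptyset)$. The *degree* of a member of either family is the probability of disjointness given that this member is drawn. The *marginals* are
$$\alpha_v=\Pr(v\in J),\qquad \beta_v=\Pr(v\in Z)\qquad(v\in[n]).$$

We write $H$ for binary entropy and $D$ for relative entropy, both in bits. We use their standard properties [3], including Pinsker's inequality $D(\alpha\|\kappa)\ge2(\alpha-\kappa)^2$. Note that $D(0\|\kappa)=\lambda$.

**Lemma 2** *Let $Q$ be the product distribution with marginals $\alpha_v$. Then*
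$$\mu(\mathcal A)\le Q(\mathcal A)\,2^{-\sum_vD(\alpha_v\|\kappa)},\qquad \nu(\mathcal B)\le2^{\sum_vH(\beta_v)}. \tag{1}$$
*If all members of $\mathcal A$ have the same size, then $Q(\mathcal A)\le\bigl(\sum_v\alpha_v(1-\alpha_v)\bigr)^{-1/2}$.*

**Proof.** Let $R$ be the distribution of $J$. Then
$$\log\frac1{\mu(\mathcal A)}=D(R\|\mu)=D(R\|Q)+\sum_vD(\alpha_v\|\kappa),$$
and $D(R\|Q)\ge\log(1/Q(\mathcal A))$. This gives the first inequality.

Every value of $Z$ has probability at most $1/\nu(\mathcal B)$, so $Z$ has entropy at least $\log\nu(\mathcal B)$. Subadditivity gives the second inequality.

For the last claim, put $\sigma^2=\sum_v\alpha_v(1-\alpha_v)$. For $|\phi|\le\pi$,
$$|1-\alpha+\alpha e^{\mathrm i\phi}|\le\exp\bigl(-2\alpha(1-\alpha)\phi^2/\pi^2\bigr).$$
By Fourier inversion, a set drawn from $Q$ has any prescribed size with probability at most $\frac1{2\pi}\int_{\mathbb R}e^{-2\sigma^2\phi^2/\pi^2}d\phi\le1/\sigma$. ∎

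### 2.2 An Upper Bound for Dense Pairs

Let $k$ be a positive integer and let $h\ge\max\{1,\log k\}$. We call $(\mathcal A,\mathcal B)$ an *$(h,k)$-pair* if $\nu(\mathcal B)\le2^h$ and all members of $\mathcal A$ have size at most $k$. For $a\in(0,1]$, define
$$G(a)=\max\bigl\{h^ik^{j\lambda}\ :\ i,j\in\mathbb Z_{\ge0},\ \ 2^{-i}(1-\kappa)^j\ge a\bigr\}. \tag{2}$$

**Theorem 2** *For $0<a'<a\le1$ and $\gamma\in(0,1/2]$, there is a constant $C=C(a,a',\gamma)$ with the following property. If $\kappa\in[\gamma,1-\gamma]$, then every $(h,k)$-pair of density at least $a$ satisfies*
$$\mu(\mathcal A)\,\nu(\mathcal B)^\lambda\le C\,G(a').$$
*If all members of $\mathcal A$ have size exactly $k$, the right hand side may be divided by $\sqrt k$.*

We prove both statements together. Put $\theta=1$ for the first and $\theta=\sqrt k$ for the second. Define the *score* of the pair, and likewise of every pair of subfamilies, by
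$$S=\theta\,\mu(\mathcal A)\,\nu(\mathcal B)^\lambda .$$

**Lemma 3** *For $\gamma\in(0,1/2]$ and $\xi\in(0,\gamma/2]$, there are positive constants $C_0,c,\eta$, depending only on $\gamma$ and $\xi$, with the following property. Let $\kappa\in[\gamma,1-\gamma]$. Every $(h,k)$-pair with density $\rho\ge\gamma$ and score $S\ge C_0$ has a subpair whose density $\rho'$ and score $S'$ satisfy one of*

(a) $\rho'\ge2(1-\xi)\rho$ *and* $S'\ge cS/h$;

(b) $\rho'\ge(1-\xi)\rho/(1-\kappa)$ *and* $S'\ge cS/k^\lambda$;

(c) $\rho'\ge(1+\eta/2)\rho$ *and* $S'\ge cS$.

**Proof.** The triples $(\alpha,\beta,\kappa)\in[0,1]^2\times[\gamma,1-\gamma]$ with $\lambda H(\beta)\ge D(\alpha\|\kappa)$ form a compact set. On this set, $\alpha=0$ forces $\beta=1/2$, and $\beta=0$ forces $\alpha=\kappa$. Hence there is $\eta\in(0,\gamma/4)$ such that all these triples satisfy
$$\alpha<\eta\ \Rightarrow\ \beta>\tfrac12-\tfrac\xi4,\qquad\qquad \beta<\eta\ \Rightarrow\ \alpha>\kappa-\tfrac{\xi\gamma}4. \tag{3}$$
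Put $\delta=\min\{\xi,\eta\}/4$, and note that $\lambda\le\log(1/\gamma)$. Implied constants below depend only on $\gamma$ and $\xi$. The constant $C_0$ is chosen last.

*Step 1: Making all degrees large.* Choose a subpair $(\mathcal A_1,\mathcal B_1)$, with density $\rho_1$, that maximizes
$$\rho_1\,\bigl(\mu(\mathcal A_1)\nu(\mathcal B_1)\bigr)^\delta.$$
Comparison with the original pair shows that $\rho_1\ge\rho$ and that each family keeps at least a fraction $\gamma^{1/\delta}$ of its weight. Thus the new score is $S_1=\Omega(S)$, and we may assume $S_1\ge1$.

Consider a member of either family, with relative weight $w<1$ and degree $e$. Deleting it cannot increase the maximized quantity, so
$$\rho_1-we\le\rho_1(1-w)^{1-\delta}\le\rho_1\bigl(1-(1-\delta)w\bigr).$$
Hence $e\ge(1-\delta)\rho_1$. If $w=1$, then $e=\rho_1$. So all degrees are at least $(1-\delta)\rho$.

*Step 2: Removing very rare elements.* Let $W$ consist of the elements whose marginal in $\mathcal A_1$ is at least $\kappa/2$, and let $V=[n]\setminus W$. These marginals sum to at most $k$, so $|W|\le2k/\gamma$. By (1), Pinsker's inequality and $S_1\ge1$,
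$$\frac{\gamma^2}2|V|\le\log\frac1{\mu(\mathcal A_1)}\le\log\theta+\lambda h\le(1+\lambda)h.$$
Thus $|V|\le Kh$ and $|W|\le Kk$ for some $K=K(\gamma)$.

Apply the following deletions for as long as possible.

- If the remaining members of $\mathcal A_1$ containing some $v\in V$ have positive total weight less than $\delta\gamma\,\mu(\mathcal A_1)/(Kh)$, delete them.
- If the remaining members of $\mathcal B_1$ containing some $v\in W$ have positive total weight less than $\delta\gamma\,\nu(\mathcal B_1)/(Kk)$, delete them.

The two thresholds stay fixed during the process. Each element causes at most one deletion, so each family loses at most a fraction $\delta\gamma$ of its weight. The remaining pair $(\mathcal A_2,\mathcal B_2)$ has score $S_2=\Omega(S)$, and all its degrees are at least
$$(1-\delta)\rho-\delta\gamma\ \ge\ (1-2\delta)\rho\ \ge\ \gamma/2. \tag{4}$$
From now on, $\alpha_v$ and $\beta_v$ denote the marginals of this pair. They satisfy
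$$\begin{aligned}
v\in V:&\quad \alpha_v<3\kappa/4,\quad\text{and either }\alpha_v=0\text{ or }\alpha_v\ge\delta\gamma/(Kh);\\
v\in W:&\quad \alpha_v\ge\kappa/4,\quad\ \ \text{and either }\beta_v=0\text{ or }\beta_v\ge\delta\gamma/(Kk).
\end{aligned} \tag{5}$$

*Step 3: Finding an element used by both families.* Put $\varphi_v=\lambda H(\beta_v)-D(\alpha_v\|\kappa)$. We claim that some $\varphi_v$ is positive. Suppose not. Lemma 2 gives
$$S_2\le\theta\,Q(\mathcal A_2)\,2^{\sum_v\varphi_v}.$$
If $\theta=1$, then $S_2\le1$.

Otherwise all members of $\mathcal A_2$ have size $k$. Call $v$ *heavy* if $\alpha_v>1-\gamma/2$. By (4), no member of $\mathcal B_2$ contains a heavy element. Hence every heavy $v$ has $\varphi_v=-D(\alpha_v\|\kappa)\le-\gamma^2/2$. If at least $k/2$ elements are heavy, then $S_2\le\sqrt k\,2^{-\gamma^2k/4}$. If fewer are heavy, then $\sum_v\alpha_v=k$ implies $\sum_v\alpha_v(1-\alpha_v)\ge\gamma k/4$, and Lemma 2 gives $S_2\le2/\sqrt\gamma$.

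In every case, $S_2$ is bounded in terms of $\gamma$. This is a contradiction when $C_0$ is large.

*Step 4: Increasing the density.* Fix $v$ with $\varphi_v>0$. Then $\beta_v>0$. Also $\alpha_v>0$, because $D(0\|\kappa)=\lambda$.

The *first restriction* keeps the members of $\mathcal A_2$ that contain $v$ and the members of $\mathcal B_2$ that avoid $v$. A kept member of $\mathcal A_2$ loses none of the sets disjoint from it. By (4),
$$1-\beta_v\ge\frac\gamma2,\qquad \rho'\ge\frac{(1-2\delta)\rho}{1-\beta_v},\qquad S'=\alpha_v(1-\beta_v)^\lambda S_2. \tag{6}$$
The *second restriction* keeps the members of $\mathcal A_2$ that avoid $v$ and the members of $\mathcal B_2$ that contain $v$. In the same way,
$$1-\alpha_v\ge\frac\gamma2,\qquad \rho'\ge\frac{(1-2\delta)\rho}{1-\alpha_v},\qquad S'=(1-\alpha_v)\beta_v^\lambda S_2. \tag{7}$$

Suppose that $\alpha_v<\eta$. By (5), $v\in V$ and $\alpha_v=\Omega(1/h)$. By (3), $1-\beta_v\le(1+\xi/2)/2$. Since $(1-2\delta)/(1+\xi/2)\ge1-\xi$, (6) gives (a).

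Suppose that $\beta_v<\eta$. By (3), $\alpha_v>3\kappa/4$ and $1-\alpha_v\le(1-\kappa)(1+\xi/2)$. By (5), $v\in W$ and $\beta_v=\Omega(1/k)$. Thus (7) gives (b).

In the remaining case, $\alpha_v,\beta_v\ge\eta$. Since $(1-2\delta)/(1-\eta)\ge1+\eta/2$, (6) gives (c). ∎

**Proof of Theorem 2.** By decreasing $\gamma$, we may assume $\gamma\le a$. Put $I=\ln(1/\gamma)/\ln(1+\gamma/2)$, and choose $\xi\in(0,\gamma/2]$ with $a(1-\xi)^I\ge a'$.

Apply Lemma 3 repeatedly while the score is at least $C_0$. Steps of types (a) and (b) multiply the density by at least $1+\gamma/2$, and steps of type (c) multiply it by at least $1+\eta/2$. A density cannot exceed $1$, so the process stops after at most $T=T(\gamma,\xi)$ steps.

Let $i$ and $j$ be the numbers of steps of types (a) and (b). Then $i+j\le I$, and
$$1\ge a(1-\xi)^{i+j}\,2^i(1-\kappa)^{-j}\ge a'\,2^i(1-\kappa)^{-j}.$$
So $(i,j)$ is admissible in the definition of $G(a')$. We may take $c\le1$ in Lemma 3. The final score is then at least $c^TS/(h^ik^{j\lambda})$, and it is less than $C_0$. Therefore $S\le C_0c^{-T}G(a')$. ∎

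**Corollary 1** *For fixed $a\in(0,1]$, every pair with $\kappa=1/2$ and density at least $a$ satisfies*
$$|\mathcal A|\,\nu(\mathcal B)=O\bigl(2^nn^{\lfloor\log(1/a)\rfloor}\bigr).$$

**Proof.** Apply Theorem 2 with $h=k=n$ and $2^{-\lfloor\log(1/a)\rfloor-1}<a'<a$. ∎

### 2.3 Upper Bounds on $E_k^*$ and $E^*$

The next lemma turns frequent patterns into a dense pair.

**Lemma 4** *Let $\mathcal R$ be a nonempty set of patterns with $c_1(r)\ge a>0$. There are a weight function $\nu$ and a pair $(\mathcal A,\mathcal B)$ such that*
$$|\mathcal A|\ge a|\mathcal R|,\qquad \nu(\mathcal B)=1/p,$$
*and the density is at least $a$ for every $\kappa$. Each member of $\mathcal A$ is the variable set of a pattern in $\mathcal R$.*

**Proof.** On average, at least $a|\mathcal R|$ patterns of $\mathcal R$ appear in a vector drawn from $P_1$. Choose a vector $y$ in which at least this many appear. These patterns have distinct variable sets, and we let $\mathcal A$ be the family of these sets.

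For $x\in\mathbf B^n$, put $Z(x)=\{v:x_v\ne y_v\}$ and $\nu(Z(x))=P_1(x)/p\le1$. Let $\mathcal B$ be the support of $\nu$. The pattern $(J,y|_J)$ appears in $x$ exactly when $J\cap Z(x)=\emptyset$. Hence every member of $\mathcal A$ has degree at least $a$. ∎

In statements about a single size $k$, we evaluate (2) with
$$h=\log(1/p)=n-\Delta,\qquad \kappa=k/\Delta .$$
We put $\binom\Delta k=\Delta(\Delta-1)\cdots(\Delta-k+1)/k!$, also for non-integer $\Delta$.

**Theorem 3** *Fix $\gamma\in(0,1/2]$ and $t\in(0,a_1/2)$. If $h\ge\log n$, $\kappa\in[\gamma,1-\gamma]$ and $m_1\ge M_1(t)$, then every domain satisfies*
$$E_k^*\le E_k\le C\binom\Delta kG(a_1-2t)+\varepsilon,$$
*where $C$ depends only on $a_1,t,\gamma$.*

**Proof.** Apply Lemma 4 to the patterns counted by $N_k(a_1-t)$, if there are any. This gives an $(h,k)$-pair in which all members of $\mathcal A$ have size $k$. Since $\nu(\mathcal B)^\lambda=(1-\kappa)^{-h}$, the second statement of Theorem 2 gives
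$$|\mathcal A|\,\kappa^k(1-\kappa)^{\Delta-k}=O\bigl(G(a_1-2t)/\sqrt k\bigr).$$
By Stirling's formula, $\binom\Delta k\kappa^k(1-\kappa)^{\Delta-k}=\Theta(1/\sqrt k)$, with constants depending only on $\gamma$. Thus $N_k(a_1-t)=O(\binom\Delta kG(a_1-2t))$, and Lemma 1 (i) applies. ∎

**Theorem 4** *Fix $t\in(0,a_1-2^{-d-1})$. If $m_1\ge M_1(t)$, then every domain satisfies*
$$E^*\le E\le C\min\{2^n,\ p2^nn^d\}+\varepsilon,$$
*where $C$ depends only on $a_1$ and $t$.*

**Proof.** Put $a=a_1-t$, so that $\lfloor\log(1/a)\rfloor=d$. Apply Lemma 4 to the patterns counted by $N(a)$, if there are any. Trivially $|\mathcal A|\le2^n$, and Corollary 1 gives $|\mathcal A|=O(p2^nn^d)$. Now use $N(a)\le|\mathcal A|/a$ and Lemma 1 (i). ∎

The same argument applies to the uniform distribution on a given data set. Thus, for fixed $a>0$, any $m$ distinct vectors of $\mathbf B^n$ have $O(2^nn^{\lfloor\log(1/a)\rfloor}/m)$ patterns of frequency at least $a$.

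### 2.4 Lower Bounds on $E_k^*$ and $E^*$

All our examples use the same $P_0$. It gives mass $q$ to every vector and the remaining mass $1-q2^n$ to the zero vector. Let $r_J$ be the pattern that requires all variables of $J\neq\emptyset$ to equal $1$. Then
$$c_0(r_J)=q2^{n-|J|}\le2^{-|J|}. \tag{8}$$

Let $P^{u,j}$ be the uniform distribution on the vectors having exactly $j$ zeros among their first $u$ coordinates. Its support has $2^{n-u}\binom uj$ vectors. If $P_1=P^{u,j}$, and $J$ has $\ell$ elements in $[u]$ and $i$ elements outside $[u]$, then
$$c_1(r_J)=2^{-i}\binom{u-\ell}{j}\Big/\binom uj. \tag{9}$$

**Theorem 5** *Fix $\gamma\in(0,1/2]$ and $t\in(0,1-a_1)$. There is a constant $C=C(a_1,a_0,t,\gamma)$ with the following property. If $h\ge C\log n$, $k\ge C$ and $\kappa\in[\gamma,1-\gamma]$, then some domain satisfies*
$$E_k^*\ge\frac1C\binom\Delta kG(a_1+t)\qquad\text{for all }m_1,m_0\ge1.$$

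**Proof.** Let $(i,j)$ attain $G(a_1+t)$. Both $i$ and $j$ are bounded in terms of $a_1$ and $\gamma$. Put
$$u=\Bigl\lfloor\Delta+\log\binom{\lfloor\Delta\rfloor}{j}\Bigr\rfloor=\Delta+j\log\Delta+O(1).$$
For large $C$, we have $n-u\ge h-j\log n\ge h/2$. Moreover $2^{n-u}\binom uj\ge2^{n-\Delta}=1/p$, so $P_1=P^{u,j}$ satisfies Assumption 2.

Take all $J$ with $k-i$ elements in $[u]$ and $i$ elements outside. By (9),
$$c_1(r_J)=2^{-i}(1-\kappa)^j+O\Bigl(\frac{\log\Delta}\Delta\Bigr).$$
Since $\Delta>k\ge C$, this is at least $a_1$ for large $C$. By (8), we also have $c_0(r_J)\le a_0$.

The number of these patterns is
$$\binom u{k-i}\binom{n-u}i=\Omega\Bigl(\binom ukh^i\Bigr).$$
For $\lfloor\Delta\rfloor<z\le u$,
$$\binom zk\Big/\binom{z-1}k=\frac1{1-k/z}=2^\lambda\Bigl(1+O\Bigl(\frac{\log\Delta}\Delta\Bigr)\Bigr).$$
There are $j\log\Delta+O(1)$ such integers $z$, and $\binom{\lfloor\Delta\rfloor}k\ge\gamma\binom\Delta k$. Hence $\binom uk=\Omega(\binom\Delta k\Delta^{j\lambda})$. As $\Delta>k$, Lemma 1 (ii) completes the proof. ∎

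For the total number of good rules, the relevant condition is that
$$p2^{n-k}\ge a_1\quad\text{and}\quad q2^{n-k}\le a_0\qquad\text{for some }k\in[n]. \tag{10}$$

**Theorem 6** *There are $c>0$ and $n_0$, depending only on $a_1,a_0$, with the following property. If $n\ge n_0$ and (10) holds, then some domain satisfies*
$$E^*\ge c\min\{2^n,\ p2^nn^d\}\qquad\text{for all }m_1,m_0\ge1.$$

**Proof.** Let $k_*$ be the least size satisfying (10). Since $q2^n\le1$, we have $k_*\le\lceil\log(1/a_0)\rceil$. By (8) and Lemma 1 (ii), it suffices to find enough sets $J$ with $|J|\ge k_*$ and $c_1(r_J)\ge a_1$.

*Case 1: $\Delta\le n/2$.* Put
$$u=\max\{\lfloor\Delta\rfloor,\ k_*-d\},\qquad w=\min\{1,\ p2^{n-u}\}.$$
Let $P_1$ spread mass $w$ evenly over the vectors equal to $1$ on $[u]$, and mass $1-w$ evenly over the others. Since $p2^n\ge1$, we have $P_1\le p$.

If $u=\lfloor\Delta\rfloor$, then $w2^{-d}=2^{-d}\ge a_1$. Otherwise $w2^{-d}=p2^{n-k_*}\ge a_1$. Thus every $J$ with exactly $d$ elements outside $[u]$ has $c_1(r_J)\ge a_1$.

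Requiring $J$ to contain the first $\max\{0,k_*-d\}$ variables ensures that $|J|\ge k_*$. For large $n$ we have $u\le n/2$, so the number of such sets is at least
$$2^{u-k_*}\binom{n-u}d=\Omega(p2^nn^d).$$

*Case 2: $\Delta>n/2$.* Put
$$u=\min\Bigl\{n,\ \Bigl\lfloor\Delta+\log\binom{\lfloor n/2\rfloor}d\Bigr\rfloor\Bigr\}.$$
Then $u\ge\lfloor n/2\rfloor$ and $2^{n-u}\binom ud\ge1/p$, so we may take $P_1=P^{u,d}$.

Consider the sets $J\subseteq[u]$ with $u/4\le|J|\le u/2-d$. By (9),
$$c_1(r_J)=\prod_{\ell=0}^{d-1}\frac{u-|J|-\ell}{u-\ell}\ge2^{-d}\ge a_1.$$
For large $n$, these sets have size at least $k_*$, and there are at least $2^u/4=\Omega(\min\{2^n,p2^nn^d\})$ of them. ∎

Finally, we combine the bounds. Let $\overline E^*$ and $\overline E_k^*$ be the maxima of $E^*$ and $E_k^*$ over all domains with the given $n,p,q$.

**Theorem 7** *Fix $t\in(0,a_1-2^{-d-1})$, and let $n$ be sufficiently large in terms of $a_1,a_0$.*

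(i) *If (10) holds, then for all $m_1\ge M_1(t)$ and $m_0\ge1$,*
$$\overline E^*=\Theta\bigl(\min\{2^n,\ p2^nn^d\}\bigr),$$
*with constants depending only on $a_1,a_0,t$.*

(ii) *If (10) fails, then $\overline E^*\to0$ as $m_1,m_0\to\infty$ with $n,p,q$ fixed.*

**Proof.** Part (i) follows from Theorems 4 and 6, since the displayed minimum is at least $1\ge\varepsilon$.

Part (ii) is the argument of [5]. For each size $k$, either all patterns have $c_1(r)\le p2^{n-k}<a_1$, or all have $c_0(r)\ge q2^{n-k}>a_0$. Theorem 1 then applies uniformly over the domains. ∎

## 3 Case Studies

### 3.1 $E_k^*$ for Sizes Proportional to $n$

When $h$ and $k$ are proportional to $n$, the function $G$ reduces to a single power of $n$.

**Corollary 2** *Fix $\zeta,\kappa_0\in(0,1)$, and let $p=2^{-\zeta n}$ and $k=\lfloor\kappa_0\Delta\rfloor$. Suppose that $a_1\ne2^{-i}(1-\kappa_0)^j$ for all integers $i,j\ge0$. For every sufficiently small fixed $t>0$, all $m_1\ge M_1(t)$ and all $m_0\ge1$, we have*
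$$\overline E_k^*=\Theta\Bigl(\binom\Delta kn^g\Bigr)\qquad(n\to\infty),$$
*where*
$$g=\max\Bigl\{i+j\log\frac1{1-\kappa_0}\ :\ i,j\in\mathbb Z_{\ge0},\ \ 2^{-i}(1-\kappa_0)^j>a_1\Bigr\}.$$

**Proof.** The numbers $2^{-i}(1-\kappa_0)^j$ accumulate only at $0$. For small $t$, none of them lies in $[a_1-3t,a_1+2t]$. Since $\kappa=\kappa_0+O(1/n)$, for large $n$ the pairs admissible for $G(a_1-2t)$ and for $G(a_1+t)$ are exactly those in the definition of $g$. As $h,k=\Theta(n)$, both values of $G$ are $\Theta(n^g)$. Now apply Theorems 3 and 5. ∎

Table 1 lists $g$ for the two values of $a_1$ used in the experiments of [5].

**Table 1:** The exponent $g$ (rounded to three decimals) and a pair $(i,j)$ attaining it

| $\kappa_0$ | $a_1=0.10$ | $a_1=0.20$ |
|---|---|---|
| $1/4$ | $3.320$, $(0,8)$ | $2.245$, $(1,3)$ |
| $1/3$ | $3.170$, $(2,2)$ | $2.170$, $(1,2)$ |
| $1/2$ | $3$, $(3,0)$ | $2$, $(2,0)$ |
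| $2/3$ | $3.170$, $(0,2)$ | $2$, $(2,0)$ |
| $3/4$ | $3$, $(3,0)$ | $2$, $(2,0)$ |

The exponent is not monotone in the size, and the entry $3.170$ is the irrational number $\log9$. The uniform distribution on a subcube corresponds to $j=0$, and at several sizes it falls short of the maximum by a power of $n$. Exponents larger than $d$ are consistent with Theorem 4, because $\binom\Delta k/2^\Delta$ is exponentially small when $\kappa_0\ne1/2$.

### 3.2 Numbers of Disjoint and Comparable Pairs

Let $c(n,m)$ be the largest number of comparable pairs in a family of $m$ subsets of $[n]$.

**Corollary 3** *Fix an integer $\ell\ge1$, and let $n\to\infty$.*

(i) *If $|\mathcal A||\mathcal B|/(2^nn^{\ell-1})\to\infty$, then at most a fraction $2^{-\ell}+o(1)$ of the pairs in $\mathcal A\times\mathcal B$ are disjoint.*

(ii) *If $m^2/(2^nn^{\ell-1})\to\infty$ and $m^2/(2^nn^\ell)\to0$, then $c(n,m)=(2^{-\ell-2}+o(1))\,m^2$.*

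**Proof.** For a fixed $a\in(2^{-\ell},1]$, Corollary 1 with $\nu\equiv1$ shows that density at least $a$ forces $|\mathcal A||\mathcal B|=O(2^nn^{\ell-1})$. This proves (i).

For the upper bound in (ii), split a family of $m$ sets into $\mathcal F_-$, the members of size at most $n/2$, and $\mathcal F_+$, the others. A member of $\mathcal F_-$ has at most $2^{n/2}$ subsets, and a member of $\mathcal F_+$ has at most $2^{n/2}$ supersets. So at most $m2^{n/2}=o(m^2)$ comparable pairs lie within a part.

Comparable pairs across the parts become disjoint pairs when the members of $\mathcal F_+$ are complemented. For each fixed $a>2^{-\ell}$, either their number is at most $a|\mathcal F_-||\mathcal F_+|\le am^2/4$, or $|\mathcal F_-||\mathcal F_+|=O(2^nn^{\ell-1})=o(m^2)$. This proves the upper bound.

For the lower bound, take $V\subseteq[n]$ with $|V|=\lceil\log m\rceil$. Let $\mathcal A$ consist of the sets with exactly $\ell$ elements in $V$, and let $\mathcal B$ consist of the supersets of $[n]\setminus V$. For large $n$, both families have at least $m$ members. Exactly a fraction $2^{-\ell}$ of the pairs $(A,B)$ satisfy $A\subseteq B$.

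By averaging, some subfamilies of size $\lfloor m/2\rfloor$ each retain at least this fraction. Since $|\mathcal A\cap\mathcal B|=\binom{|V|}\ell=o(m)$, their union has at least $(2^{-\ell-2}-o(1))m^2$ comparable pairs. Adding arbitrary sets brings its size to $m$. ∎

The conclusion of (i) is obtained in [8] under the hypothesis $|\mathcal A||\mathcal B|=\Omega(2^nn^\ell)$. Our hypothesis is weaker by almost a factor $n$, and it cannot be weakened further. Indeed, the family of all $(\ell-1)$-element sets and the family $2^{[n]}$ have product of sizes $\Theta(2^nn^{\ell-1})$ and density $2^{-\ell+1}$. The value $2^{-\ell}$ is also best possible, as any nonempty family of $\ell$-element sets paired with $2^{[n]}$ shows.

## 4 Conclusion

We determined how many good rules can persist under the assumptions of Haraguchi and Yagiura. For fixed thresholds, the term of their bound that counts all patterns of intermediate size can be replaced by $O(\min\{2^n,p2^nn^d\})$. Whenever (10) holds, only the constant can be improved further, however many examples are collected. For sizes proportional to $\Delta$, and $p$ at most a suitable negative power of $n$, the worst case is governed by the two-parameter maximum (2).

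Our constants come from a compactness argument, and we have not estimated them. It also remains to determine $\overline E_k^*$ when $k/\Delta$ tends to $0$ or $1$, and at the exceptional thresholds excluded in Corollary 2.
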